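# The length of sequential unanimity rules for double majority voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential unanimity rule consults a list of committees in order and adopts the verdict of the first unanimous one. Athanasoglou and Bonkoungou showed that every neutral and strategy-proof rule for two candidates and strict preferences has this form. We ask how long the list must be when the rule is assembled from a few weighted votes. Every voter, including the last one consulted, may sit on several committees. For one weighted vote among $n$ voters, $O(2^{n/2})$ committees suffice. For two weighted votes, with a chair deciding when they disagree, almost all of this saving can disappear. We give explicit weights that require $2^{n-O(n^{1/3}\log^{2/3}n)}$ committees, and show that $2^{n-\Omega((n/\log n)^{1/4})}$ always suffice. If overruling the chair also requires the support of one designated voter, then $O(2^{2n/3})$ committees suffice. We also treat rules built from more than two votes.

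## 1 Introduction

We study the size of voting procedures that choose between two candidates. Many institutions count the same ballots more than once. The Council of the European Union, for instance, counts both member states and their populations. Such a rule is described by a few weight vectors, although it may have an enormous number of minimal winning coalitions.

Athanasoglou and Bonkoungou [1] introduced another description. A *sequential unanimity rule* goes through a fixed sequence of committees and stops at the first whose members agree. Building on Moulin [7], they proved that these are exactly the neutral and strategy-proof rules. They suggest that such sequences could simplify non-weighted systems like that of the Council, and they leave open how weightedness bears on their construction.

This leads to our question. *If a rule is built from a few weighted votes, does it have a sequence much shorter than the trivial bound $2^n$?*

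**Contributions.** The answer depends sharply on how the votes are combined. In a *double majority rule*, the chair's candidate wins unless two weighted votes both go to the other candidate. In a *sponsored* rule, overruling the chair also requires the support of a designated voter, the sponsor. All these rules are neutral and strategy-proof. We obtain the following bounds on the length of a shortest sequence.

| Class of rules | Some explicit rule needs | Every rule needs at most | Theorems |
|---|---|---|---|
| One weighted vote | | $O(2^{n/2})$ | 1 |
| Sponsored, all of $d$ votes required ($d\ge2$ fixed) | $2^{n-n/d-O(\log n)}$ | $O(2^{n-n/(d+1)})$ | 1, 2 |
| Double majority | $2^{n-O(n^{1/3}\log^{2/3}n)}$ | $2^{n-\Omega((n/\log n)^{1/4})}$ | 3, 4 |
| Sponsored, any one of three pairs of votes required | $2^n/n^{O(1)}$ | $2^n$ | 5 |

The third row is the main result. The worst-case length of a double majority rule is $2^{n-n^{\Theta(1)}}$, even though each of its two votes has a sequence of length $O(2^{n/2})$. Adding a single sponsor brings the length down to $O(2^{2n/3})$.

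The lower bounds apply to every sequence, and hence to every output of Algorithm 1 in [1]. The upper bounds allow the final voter to sit on earlier committees, a point discussed in Section 2.

**A concrete example.** Seven professors decide by simple majority. There are 35 minimal winning coalitions, but eight committees suffice:
$$(\{1,2,3,4\},\ \{5,6,7\},\ \{1,2,3\},\ \{1,2,4\},\ \{1,3,4\},\ \{2,3,4\},\ \{5,6\},\ \{7\}).$$
The first committee is a majority. If it is divided, each candidate has a supporter in it, so a unanimous second committee completes a majority. If the second is divided too, three votes among professors 1–4 are enough. If no triple agrees, those four are evenly split, and the majority among 5, 6 and 7 decides.

Each committee lies within one half of the faculty. The disagreement of earlier committees supplies the information needed about the other half. This device works for arbitrary weights.

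Now let a large faculty count its ballots twice, by teaching load and by research funding, with the dean deciding if the counts disagree. For suitable weights, we show that every sequence must have a committee that nearly coincides with one side of any given division of the faculty.

**Related work.** The closest work is [1], which establishes that sequences exist and studies when their committees are non-redundant. Intersections of weighted games are treated by Taylor and Zwicker [12], and general Boolean combinations by Faliszewski, Elkind and Wooldridge [3]. Kurz and Napel [5] show that the Council's Lisbon rule is a combination of three weighted games but not an intersection of six.

A sequential unanimity rule is a special decision list in the sense of Rivest [8], and our Lemmas 1 and 3 adapt the usual ordering arguments for such lists. Counting shows that some Boolean functions need decision lists of size $\Omega(2^n/n)$; see Lovett, Wu and Zhang [6]. It says little here, since a bounded number of weighted votes yields only $2^{O(n^2)}$ rules. Rossman [9] analyzes decision lists under random restrictions. Chattopadhyay et al. [2] prove an explicit bound of $2^{0.18n}$ for the more powerful lists of threshold tests. Our lower bounds concern only unanimity tests, but they reach the largest possible exponential rate.

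Sherstov [11] found that two halfspaces can be far more complex than one, for a different measure. Splitting the voters into halves is the meet-in-the-middle idea of Horowitz and Sahni [4]. We extend it to several votes using the duality theory of the assignment problem [10].

## 2 Model

There is a set $N$ of $n$ voters, each of whom strictly prefers one of the candidates $a$ and $b$. We identify a **profile** with the set $P$ of supporters of $a$, and write $\bar P=N\setminus P$. A **rule** $f$ assigns a winner to each profile. It is **neutral** if $f(\bar P)\ne f(P)$ for all $P$. It is **strategy-proof** if $f(P)=a$ and $P\subseteq P'$ imply $f(P')=a$.

A set $S$ **supports** $a$ at $P$ if $S\subseteq P$, and supports $b$ if $S\subseteq\bar P$. In either case it is **unanimous**. For a function $w$ on voters, we write $w(S)=\sum_{i\in S}w(i)$. Logarithms are to base 2.

**Definition 1** ([1, Definition 6]). A **sequence** is a list $(S_1,\dots,S_K)$ of distinct non-empty subsets of $N$, called committees, with $|S_K|=1$. It **represents** $f$ if, at every profile $P$, its first unanimous committee supports $f(P)$. The **length** $\ell(f)$ is the least such $K$.

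The text of [1] also assumes that the voter in $S_K$ belongs to no other committee, although its formal definition does not. Our lower bounds hold under either convention. Our upper bounds use Definition 1. They transfer to the stricter convention if one adds a dummy voter as a final committee that is never reached.

A **simple game** is a family of coalitions closed under taking supersets. It is **weighted** if it equals $\{P:w(P)\ge q\}$ for some weights $w\ge0$ and quota $q$. A **chamber** is a weight vector $w\ge 0$ on $N$ with $w(P)\neq w(\bar P)$ for all $P$. It selects the candidate whose supporters weigh more.

**Definition 2.** A **double majority rule** is given by two chambers $w_1,w_2$ and a voter called the **chair**. The chair's candidate wins unless both chambers select the other candidate.

**Definition 3.** A **sponsored rule** is given by a chair, a second voter called the **sponsor**, and a simple game $\mathcal G$ on the set $N_0$ of remaining voters. The chair's candidate wins unless the sponsor supports the other candidate and that candidate's supporters in $N_0$ form a member of $\mathcal G$. If $\mathcal G$ is an intersection of $d$ weighted games, the rule is a **sponsored $d$-fold majority rule**.

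Both definitions give neutral and strategy-proof rules.

## 3 Weighted and Sponsored Rules

### 3.1 From weighted votes to sequential unanimity rules

To build a sequence, we give each profile a committee drawn from the winner's supporters. The same committee may point to the wrong candidate at another profile. This is harmless if that other profile is settled earlier.

**Definition 4.** A **scheme** for a rule $g$ assigns to each profile $P$ a rank $\rho(P)$ in a linearly ordered set, and a possibly empty set $T(P)$ that supports $g(P)$ at $P$. We require that
$$T(P)\text{ supports }g(P)\text{ at }P'\ \text{ and }\ g(P')\ne g(P)\quad\Longrightarrow\quad\rho(P')>\rho(P).\tag{1}$$
The **size** of the scheme is the number of distinct pairs $(T(P),g(P))$.

**Lemma 1.** *Suppose $g$ has a scheme of size $K$.*

*(i) If $g$ is neutral, then $\ell(g)\le K+1$.*

*(ii) If $g$ is the rule on $N_0$ that selects $a$ exactly on a simple game $\mathcal G$, then the sponsored rule of $\mathcal G$ has length at most $K+2$.*

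**Proof.** List the pairs $(T,x)$ in decreasing order of the highest rank of a profile producing them. At a profile $P'$, let $(T,x)$ be the first pair whose set supports its label. Then $g(P')=x$. Otherwise (1), applied to a highest-ranked profile producing $(T,x)$, would place the pair of $P'$ earlier.

For (i), let $(T,x)$ be the first pair whose set is unanimous at $P'$, and suppose $T$ supports $y$ there. Apply the previous paragraph to $P'$ if $y=x$, and to $\bar P'$ otherwise. Neutrality gives $g(P')=y$ in both cases. In particular $T\neq\emptyset$, since the empty set supports both candidates. So we may erase the labels and the empty sets.

For (ii), begin with the committee consisting of the sponsor and the chair. Then list the sets, adding the sponsor to those labelled $a$ and the chair to those labelled $b$. If these two voters agree, the first committee decides correctly. If the sponsor supports $a$ and the chair $b$, an enlarged set is unanimous exactly when the original set supports its label, so the outcome is again correct. The remaining case follows by neutrality.

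In both parts, finish by deleting repetitions and cutting the list after its first singleton, or appending a singleton if there is none. ∎

We use the following standard consequence of linear programming duality to divide the voters among several votes.

**Lemma 2.** *Let $\gamma_1,\dots,\gamma_d$ be real functions on a set of $ds$ voters. There are constants $\lambda_j$ and a partition into sets $X_1,\dots,X_d$ of size $s$ such that, for $i\in X_j$, the minimum $\min_h(\gamma_h(i)+\lambda_h)$ is attained at $h=j$.*

**Proof.** Choose a partition minimizing $\sum_j\gamma_j(X_j)$. This is a transportation problem, so the partition is also optimal for the linear relaxation. An optimal dual solution satisfies $y_i\le\gamma_j(i)+\lambda_j$ for all $i,j$, with equality when $i\in X_j$. ∎

For positive weights $w_j$, taking $\gamma_j=\log w_j$ gives constants $c_j>0$ such that the score $p=\min_j c_jw_j$ satisfies
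$$p\le c_jw_j\ \text{ everywhere},\qquad p=c_jw_j\ \text{ on }X_j.\tag{2}$$

**Theorem 1.** *Let $f$ be a sponsored $d$-fold majority rule, or a neutral rule that selects $a$ exactly on an intersection of $d$ weighted games. Then*
$$\ell(f)\le 2(d+1)\,2^{\,n-n/(d+1)}+2.$$
*In particular, a single chamber has length $O(2^{n/2})$.*

**Proof.** Let $g$ be a rule on $m\le n$ voters that selects $a$ exactly when $w_j(P)\ge q_j$ for all $j$. Increasing all weights slightly does not change $g$, so assume they are positive. Put $s=\lfloor m/(d+1)\rfloor$ and set aside a set $Y$ of $s$ voters. Apply (2) to $ds$ other voters, and extend $p$ by zero. Thus (2) still holds, and $p=0$ on $Y$. Ranks are pairs, ordered lexicographically.

**Case 1:** $g(P)=a$. Let $T(P)=P\setminus Y$ and $\rho(P)=(p(P),0)$.

**Case 2:** $g(P)=b$. Choose $j$ with $w_j(P)<q_j$. Let $T(P)=\bar P\setminus X_j$ and $\rho(P)=(p(P),1)$.

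Let $P'$ satisfy the hypothesis of (1). In Case 1, $P'\supseteq P\setminus Y$, so $p(P')\ge p(P)$, and the second coordinate increases. In Case 2, $A=P'\setminus P$ lies in $X_j$. With $B=P\setminus P'$, we have $w_j(A)>w_j(B)$ because $P'$ meets quota $j$. Hence
$$p(A)=c_jw_j(A)>c_jw_j(B)\ge p(B),$$
and $p(P')>p(P)$.

The scheme has size at most $(d+1)2^{m-s}$. Apply Lemma 1. ∎

### 3.2 From sequential unanimity rules to walks

Fix a sequence of length $K$ representing $f$, and let $S(P)$ be its first unanimous committee at $P$. A voter is **idle** at $P$ if she supports the winner but is not in $S(P)$.

**Definition 5.** A **move** switches the preferences of some idle voters and some supporters of the loser, in such a way that the winner changes.

**Lemma 3.** *There is no infinite succession of moves.*

**Proof.** After a move from $P$ to $P'$, the committee $S(P)$ still supports the old winner. So $S(P')$ occurs strictly earlier in the sequence. ∎

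Our lower bounds show that a short sequence would permit an infinite walk. The walk stays near a division of the voters that resembles no committee, where idle voters are always available.

Let $V\subseteq N$. Call $Y\subseteq V$ **$h$-remote in $V$** if both $Y$ and $V\setminus Y$ differ from every set $S_i\cap V$ in more than $h$ voters. Given $Y$, the **displaced** voters at $P$ are the members of
$$H_a=Y\setminus P\qquad\text{and}\qquad H_b=(P\cap V)\setminus Y.$$
A voter of $V$ is **available** if she is idle and not displaced. When $x$ wins, the members of $H_x$ support the loser, so a move may switch them back.

**Lemma 4.** *At most $2K(|V|+1)^h$ subsets of $V$ fail to be $h$-remote. If $Y$ is $h$-remote and at most $h'$ voters are displaced, then at least $h+1-h'$ voters are available.*

**Proof.** At most $(|V|+1)^h$ sets differ from a given set in at most $h$ voters. This gives the first statement. If $a$ wins, then $S(P)\subseteq P$, so each member of $Y\triangle(S(P)\cap V)$ is displaced or available. If $b$ wins, the same argument applies to $V\setminus Y$. ∎

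To keep the votes close during a walk, we use a few auxiliary voters. A **dial** for a weighted vote is a group of $\beta$ voters with weights $1,2,\dots,2^{\beta-1}$ in that vote and zero in all others. Each integer in $[0,2^\beta)$ is the weight of a subset of the dial. Weights left unspecified below are zero.

**Theorem 2.** *For each fixed $d\ge2$ and all large $n$, some sponsored $d$-fold majority rule on $n$ voters has length at least $2^{n-n/d-O(\log n)}$.*

**Proof.** Put $\beta=\lceil\log(n+1)\rceil$ and $m=\lfloor(n-2-d\beta)/d\rfloor$. Let $V$ be the union of disjoint sets $V_1,\dots,V_d$ of size $m$. Game $j$ gives weight 1 to each voter of $V\setminus V_j$, has one dial, and has quota $|V|$. Throughout, the sponsor supports $a$ and the chair supports $b$.

Suppose there is $Y\subseteq V$ such that, for every $j$, the set $Y\setminus V_j$ is $2d$-remote in $V\setminus V_j$. Start with $P\cap V=Y$ and set the dials so that $a$ meets every quota exactly. For $j=1,\dots,d$ in cyclic order, make two moves.

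1. Switch an available voter of $V\setminus V_j$ to $b$. Switch $H_a\cap V_j$ to $a$, and make every dial except the $j$th support $a$. Now $a$ misses quota $j$ by one, so $b$ wins.
2. Switch an available voter of $V\setminus V_j$ to $a$, and switch $H_b\cap V_j$ to $b$. Switch members of the other dials to $b$ so that every quota is again met exactly. Now $a$ wins.

Each pair of moves displaces two voters, and each of them is restored when her group's turn comes. So at most $2d$ voters are ever displaced. Lemma 4 supplies an available voter at every step, contradicting Lemma 3.

Thus no such $Y$ exists. Lemma 4 gives $2^{dm}\le d\cdot2^m\cdot2K(n+1)^{2d}$, which implies the bound. ∎

## 4 Double Majority Rules

### 4.1 General description of the lower bound

We arrange most of the voters in blocks whose weights increase in one chamber and decrease in the other. Suppose the winner leads narrowly in both chambers and the chair is opposed. Then a move needs to overturn only one chamber, and we may choose which. We choose one in which some available voters outweigh a slightly larger number of displaced voters. Exchanging the two groups reduces the displacement.

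With a sponsor, this repair can be applied to only one of $H_a$ and $H_b$. Without a sponsor, the chair can change sides during the walk, and both sets can be repaired in turn.

### 4.2 The walk and its properties

**Theorem 3.** *For all large $n$, there is an explicit double majority rule $f$ on $n$ voters with*
$$\ell(f)\ge 2^{\,n-O(n^{1/3}\log^{2/3}n)}.$$

**Proof.** Put
$$r=\lceil (n/\log n)^{1/3}\rceil,\qquad \beta=\lceil 8n/r^2+3\log n\rceil,\qquad t=\lfloor (n-26\beta-1)/r\rfloor .$$
Define $u_1=1$ and $u_{c+1}=\lceil(1+5/r)u_c\rceil$. Then
$$r\,u_{c+1}>(r+4)\,u_c.\tag{3}$$
Also $u_{c+1}+r\le(1+5/r)(u_c+r)$, so $u_t\le(r+1)e^{5t/r}$.

Let $V$ consist of $t$ blocks of $r$ voters. A voter in block $c$ has weights $w_1=2u_c$ and $w_2=2u_{t+1-c}$. Each chamber also has thirteen dials. The chair and the remaining voters have weight zero. The total weight of each chamber is odd, so there are no ties. Since $t\le n/r$, for large $n$ we have
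$$w_j(V)\le 2n(r+1)e^{5n/r^2}<2^\beta.\tag{4}$$

**Claim 1.** *Let $I,H\subseteq V$ with $|I|\ge3r$ and $|H|\ge2r+8$. There are $j\in\{1,2\}$, $A\subseteq I$ and $B\subseteq H$ with $|A|=r$, $|B|=r+4$ and $w_j(B)<w_j(A)$.*

**Proof:** Let $c$ be least such that blocks $1,\dots,c$ contain at least $r$ members of $I$. They contain fewer than $2r$, so the later blocks also contain at least $r$. One of these two ranges contains $r+4$ members of $H$. Take $B$ there and $A$ in the other range. Use $j=1$ if $A$ is in the later range, and $j=2$ otherwise. Inequality (3) proves the claim.

We need two operations on dials.

*Resetting* chamber $j$ in favor of $x$ makes six of its dials support $a$ and six support $b$. The thirteenth is arranged so that $x$ leads by exactly 1. This is possible because the lead $\mu$ of $x$ within $V$ is even and $|\mu|<2^\beta$ by (4). It suffices to give $x$ weight $(2^\beta-\mu)/2$ on the last dial.

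*Tuning* chamber $j$ applies when the winner leads there by 1. Suppose a set $A\subseteq V$ of the winner's supporters and a set $B\subseteq V$ of the loser's supporters switch, where $w_j(B)<w_j(A)$. Take a dial of chamber $j$ that unanimously supports the loser, and switch a subset of it of weight $\delta=w_j(A)-w_j(B)-1$. By (4), such a subset exists. The former loser now leads in chamber $j$ by
$$-1+2w_j(A)-2w_j(B)-2\delta=1.$$

The walk visits three types of profile.

- **Type 0.** The chair supports the loser, and the winner leads by 1 in both chambers.
- **Type $j$**, for $j=1,2$. The chair supports the winner, who leads by 1 in chamber $j$. All dials of chamber $3-j$ support the loser.

Let $A$ be a non-empty set of available voters. Provided that dials remain for tuning, each of the following is a move.

- **From type 0 to type $j$.** Switch $A$ and any set $B\subseteq V$ of the loser's supporters with $w_j(B)<w_j(A)$. Tune chamber $j$, and make all dials of chamber $3-j$ support the old winner. The old loser now has the chair and chamber $j$, and wins.
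- **From type $j$ to type 0.** Switch $A$ and tune chamber $j$, with $B=\emptyset$. Reset chamber $3-j$ in favor of the old loser. The reset is allowed because all those dial voters supported the loser. The old loser now has both chambers, and wins.
- **From type 0 to type 0.** Switch $A$ and tune both chambers, with $B=\emptyset$. Switch the chair as well, which is allowed because she supported the loser. The old loser has both chambers, and wins.

Now fix a sequence of length $K$ representing $f$, and suppose that some $Y$ is $(7r+23)$-remote in $V$. Start with $P\cap V=Y$, the chair supporting $b$, and both chambers reset in favor of $a$. This profile has type 0. Proceed in **rounds** of five moves, through the types
$$0\to j\to0\to(3-j)\to0\to0.$$

Suppose $x$ wins at the start of a round. If $|H_x|\ge2r+8$, choose $j$ and the sets $A,B$ of the first move by Claim 1, applied to the available voters and $H_x$. Otherwise take $j=1$, a single available voter for $A$, and $B=\emptyset$. In each of the other four moves, $A$ is a single available voter and $B=\emptyset$.

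**Claim 2.** *The rounds can be continued forever.*

**Proof:** In each round, each chamber is reset once and tuned three times. It is therefore tuned at most six times between resets. A reset provides six unanimous dials for each candidate, and a tuning uses one. So the dials never run out.

A move from a profile won by $x$ replaces $H_x$ by $(H_x\setminus B)\cup A$ and leaves the other displaced set unchanged. Rounds have odd length, so the two candidates alternate as the opening winner. Between two rounds opened by $x$, there are exactly four further moves from profiles won by $x$, each adding one voter to $H_x$.

If $|H_x|\ge2r+8$ at an opening, its size falls by four and then rises by four. Otherwise it rises by five, to at most $2r+12$. Before the first round opened by $x$, it is at most two. Hence $|H_a|,|H_b|\le2r+12$ throughout.

At most $4r+24$ voters are thus ever displaced. By Lemma 4, at least $3r$ voters are available at every step. This proves the claim.

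Claim 2 contradicts Lemma 3. So no subset of $V$ is $(7r+23)$-remote, and Lemma 4 yields
$$K\ge 2^{rt-1}(n+1)^{-(7r+23)}.$$
Finally, $rt\ge n-26\beta-1-r$, and both $\beta$ and $r\log n$ are $O(n^{1/3}\log^{2/3}n)$. ∎

### 4.3 From double majority rules to sequential unanimity rules

We now show that a superpolynomial saving is always possible. If a chamber uses weights of many magnitudes, it has few minimal winning coalitions. Otherwise we find small groups of voters who can be left off committees.

**Definition 6.** A **panel** of size $s$ is a set $Y$ of voters, partitioned into sets $Y_0,Y_1,Y_2$ of size $s$, with a score $p\ge0$ on $Y$. For $j=1,2$ and all $A,B\subseteq Y$ with $w_j(B)<w_j(A)$, we require:

- P1. If $A\subseteq Y_0$, then $p(B)\le p(A)$.
- P2. If $A\subseteq Y_j$, then $p(B)<p(A)$.

**Lemma 5.** *If a double majority rule $f$ has two disjoint panels of size $s$ that avoid the chair, then $\ell(f)\le6\cdot2^{n-s}+1$.*

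**Proof.** Call the panels $X$ and $Y$, and write $p$ for both scores. Rank profiles lexicographically by $(\pi,\tau,\sigma)$, where
$$\pi(P)=p(P\cap X)-p(P\cap Y),\qquad \sigma(P)=w_1(P\cap X)-w_1(P\cap Y).$$
Here $\tau(P)=1$ if the chair supports the winner, and $\tau(P)=0$ otherwise.

If $\tau(P)=1$, let $h\in\{1,2\}$ be a chamber that selects the winner. Otherwise let $h=0$. Put $T(P)=P\setminus Y_h$ if $a$ wins, and $T(P)=\bar P\setminus X_h$ if $b$ wins.

We verify (1). Exchanging the candidates and the panels changes $\pi$ and $\sigma$ only by constants. So we may assume $f(P)=a$, $f(P')=b$ and $P'\supseteq P\setminus Y_h$. Put $A=P\setminus P'\subseteq Y_h$ and $B=(P'\setminus P)\cap Y$. Then
$$\pi(P')-\pi(P)\ge p(A)-p(B),\qquad \sigma(P')-\sigma(P)\ge w_1(A)-w_1(B).$$
Moreover, $w_j(B)<w_j(A)$ for every chamber $j$ that passes from $a$ to $b$.

**Case 1:** The chair is in $P$. Then she is in $P'$, so both chambers select $b$ at $P'$. Chamber $h$ has passed from $a$ to $b$, and P2 gives $\pi(P')>\pi(P)$.

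**Case 2:** The chair is not in $P$. Then $h=0$ and both chambers select $a$ at $P$. At least one passes to $b$, so P1 gives $\pi(P')\ge\pi(P)$. If the chair is not in $P'$, then $\tau$ increases. If she is in $P'$, then $\tau$ is unchanged and both chambers pass to $b$, so $\sigma$ increases.

The scheme has size at most $6\cdot2^{n-s}$. Apply Lemma 1. ∎

A **scale** is an interval $[2^c,2^{c+1})$ with $c$ an integer.

**Lemma 6.** *Suppose all weights are positive, and those of each chamber occupy fewer than $2s$ scales. Then every set of at least $32s^4\log(2s)$ voters contains a panel of size $s$.*

**Proof.** Two configurations produce a panel.

**Configuration 1:** There is a set $Y_0$ of $s$ voters, and there are $2s$ other voters each of whom outweighs $Y_0$ in both chambers.

Divide the heavy voters into $Y_1,Y_2$ and score them by (2). Put $p=0$ on $Y_0$. In P1, the set $B$ can contain no heavy voter, so $p(B)=0$. In P2, $p(B)\le c_jw_j(B)<c_jw_j(A)=p(A)$.

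**Configuration 2:** There are $3s$ voters whose weights are $w_j(i)=m_j(1+\varepsilon_j(i))$, with $0\le\varepsilon_j(i)\le1/s$ for $j=1,2$.

Put $\varepsilon_0=0$ and apply Lemma 2 to $\varepsilon_0,\varepsilon_1,\varepsilon_2$, obtaining $Y_0,Y_1,Y_2$. By adding a common constant, assume all $\lambda_h>1$. Let $p=\min_h(\varepsilon_h+\lambda_h)$. Suppose $A\subseteq Y_h$ and $w_j(B)<w_j(A)$. Then $|B|<|A|+\varepsilon_j(A)\le|A|+1$, so $|B|\le|A|\le s$. Also
$$p(A)=\lambda_h|A|+\varepsilon_h(A),\qquad p(B)\le\lambda_h|B|+\varepsilon_h(B).$$
If $|B|<|A|$, then $\varepsilon_h(B)\le1<\lambda_h$ gives $p(B)<p(A)$. If $|B|=|A|$, then $\varepsilon_j(B)<\varepsilon_j(A)$. In that case the display gives P1 for $h=0$ and P2 for $h=j$.

Now suppose neither configuration occurs in the given set. Number the occupied scales of each chamber consecutively. Assign each voter to the **cell** given by her pair of scale numbers. Cutting each scale into $s$ equal intervals divides a cell into $s^2$ parts. Each part has fewer than $3s$ voters, since Configuration 2 is absent. So each cell has fewer than $3s^3$ voters.

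Call a cell large if it has at least $2s$ voters. The other cells together hold fewer than $8s^3$ voters. Two large cells $(c,c')$ and $(c+g,c'+g)$ with $g\ge\log s+1$ would give Configuration 1. Hence each of the fewer than $4s$ diagonals contains at most $\log s+2$ large cells. The number of voters is therefore less than
$$8s^3+12s^4(\log s+2)\le32s^4\log(2s),$$
a contradiction. ∎

**Theorem 4.** *Every double majority rule $f$ on $n$ voters satisfies*
$$\ell(f)\le 2^{\,n-\Omega((n/\log n)^{1/4})}.$$

**Proof.** Since the chambers have no ties, we may perturb the weights to be positive. For large $n$, let $s$ be the largest integer with $n-1-3s\ge32s^4\log(2s)$. Then $s=\Theta((n/\log n)^{1/4})$.

**Case 1:** Each chamber occupies fewer than $2s$ scales. Apply Lemma 6 to the voters other than the chair, remove the resulting panel, and apply it again. Lemma 5 gives the bound.

**Case 2:** One chamber, say $w_1$, occupies at least $2s$ scales. Taking voters from every second occupied scale gives a set $Z$ of $s$ voters, each more than twice as heavy as the previous one.

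Let $C$ be a minimal winning coalition of this chamber, and let $\omega$ be the weight of its lightest member. Then
$$w_1(N)/2<w_1(C)<w_1(N)/2+\omega.$$
Members of $Z$ lighter than $\omega$ are not in $C$. Distinct subsets of the other members of $Z$ differ in weight by at least $\omega$. Thus $\omega$ and $C\setminus Z$ determine $C$, and there are at most $n2^{n-s}$ such coalitions.

List these coalitions, adding the chair to each, and follow them with a sequence for chamber 2. If the chair agrees with chamber 1, their candidate wins and one of the initial committees selects it. If not, no initial committee is unanimous, and chamber 2 correctly decides. After tidying the list as in Lemma 1, Theorem 1 gives $\ell(f)\le n2^{n-s}+O(2^{n/2})$. ∎

## 5 Six Votes

With a few more votes, even the saving of Theorem 4 can disappear. The walk in this section never has more than two displaced voters.

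**Theorem 5.** *For all large $n$, there are six explicit weighted games, with integer weights $O(n^2)$, such that the sponsored rule of*
$$\mathcal G=(\mathcal G_1^+\cap\mathcal G_1^-)\cup(\mathcal G_2^+\cap\mathcal G_2^-)\cup(\mathcal G_3^+\cap\mathcal G_3^-)$$
*has $n$ voters and length $\Omega(2^n/n^{27})$.*

**Proof.** Put $E=n^2$ and $\beta=\lceil\log(E+1)\rceil$. Let $k$ be the largest even integer not exceeding $n-2-12\beta$, and let $V=\{1,\dots,k\}$. In $\mathcal G_j^\pm$, voter $i\in V$ has weight $n\pm i$. Each of the six games has two dials of its own. The quota is $nk/2+E$ in $\mathcal G_j^+$ and $nk/2$ in $\mathcal G_j^-$.

We consider only profiles at which the sponsor supports $a$, the chair supports $b$, and $|P\cap V|=k/2$. Let $e=\sum_{i\in P\cap V}i$, so that $0<e<E$. Let $z_j^\pm$ be the dial weight supporting $a$ in $\mathcal G_j^\pm$. Then $a$ wins exactly when $e$ lies in one of the intervals
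$$I_j=[E-z_j^+,\ z_j^-],\qquad j=1,2,3.$$
Call $I_j$ **cleared** if all four of its dials support $b$. A cleared interval is empty.

Any value $z\le E$ can be set on two dials so that every smaller value is reachable by switching dial voters to $b$. Indeed, write $z=(2^c-1)+z'$ with $0\le z'<2^c$, and put one summand on each dial. Values below $2^c$ use the first dial alone. Larger values keep the second dial and use part of the first.

Suppose some $Y\subseteq V$ of size $k/2$ is 2-remote. Start with $|H_a|=|H_b|=1$, one interval equal to $\{e\}$, and the other two cleared. Repeat the following two moves.

1. Switch an available voter to $b$, and restore the previous member of $H_a$. The sum becomes some $e'\ne e$. By switching dial voters to $a$, turn the two cleared intervals into $[0,e'-1]$ and $[e'+1,E]$, using the settings just described. No interval contains $e'$, so $b$ wins.
2. Switch an available voter to $a$, and restore the previous member of $H_b$. The sum becomes some $e''\neq e'$, which lies in one of the two new intervals. By switching dial voters to $b$, shrink that interval to $\{e''\}$ and clear the other two. Now $a$ wins, and the profile has the starting form.

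Lemma 4 always supplies an available voter, contradicting Lemma 3. Hence
$$2K(k+1)^2\ge\binom{k}{k/2}\ge \frac{2^k}{k+1}.$$
Since $2^k=\Omega(2^n/n^{24})$, the result follows. ∎

## 6 Conclusion

The number of weighted votes in a rule does not determine how much sequential unanimity can shorten it. A single vote, or a fixed number of concurring votes with a sponsor, always permits an exponential saving over $2^n$. Two votes and a casting vote guarantee only a saving of $2^{n^{\Theta(1)}}$. A combination of six votes may permit only a polynomial saving.

Three gaps remain. For double majority rules, we have located the exponent in $n^{\Theta(1)}$ only between $1/4$ and $1/3$. For sponsored $d$-fold majority rules, the saving in the exponent lies between $n/(d+1)$ and $n/d$, up to lower-order terms. For a single weighted vote, we have not shown that the rate $2^{n/2}$ is optimal.
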